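# Almost sure finite sparsity in the optimal control of the Korteweg-de Vries-Burgers equation with rough noisy observations of the control domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem for the Korteweg-de Vries-Burgers equation on a bounded interval with controls in $\mathcal M(\Omega_c,L^2(I))$. The norm of this space is used in order to obtain finitely many point sources, but optimal controls need not have this form. We prove that noise in the data enforces it. Assume that the state is tracked, over the whole time interval, on an open set containing the control interval. Let the target be any $L^2$ function perturbed by a square integrable Gaussian field that is sufficiently rough in space, for instance a Brownian sheet of arbitrarily small amplitude. Then, almost surely, every local solution is a finite sum of Dirac measures with a nondegenerate dual certificate, and the global solution is unique and depends differentiably on the target. The global solution has these properties on an open dense set of targets. The data may be large and the viscosity may vanish. On bounded sets of targets, the expected number of sources grows at most polynomially in the inverse noise level.

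**Key words.** Sparse optimal control, Korteweg-de Vries equation, vector measures, Gaussian noise, nondegeneracy

**AMS subject classifications.** 35Q93, 49K20, 49K40, 60G15

## 1. Introduction.

Long waves in a shallow channel with an uneven bottom are modelled by the forced Korteweg-de Vries equation, whose source term is the slope of the bottom. If the bottom consists of finitely many steps with moving heights, the source is

$$u=\sum_{i=1}^N v_i(t)\,\delta_{x_i}. \tag{1.1}$$

Boulanger and Trautmann [2] proposed to reconstruct such a bottom from noisy measurements, or to design one that produces a given wave, by solving

$$\min_{u\in\mathcal M(\Omega_c,L^2(I))} J_z(u)=\tfrac12\|y-z_1\|^2_{L^2(I\times\Omega_o)}+\tfrac12\|y(T)-z_2\|^2_{L^2(\Omega_o)}+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))}. \tag{1.2}$$

Here $I=(0,T)$, $\Omega=(0,L)$, $\alpha>0$, and $y$ solves

$$\begin{cases} y_t+y_x+y_{xxx}+yy_x-\gamma y_{xx}=u &\text{in } I\times\Omega,\\ y(\cdot,0)=y(\cdot,L)=y_x(\cdot,L)=0&\text{in } I,\\ y(0,\cdot)=y_0&\text{in }\Omega,\end{cases} \tag{1.3}$$

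with $\gamma\ge0$ and $y_0\in L^2(\Omega)$. Their work builds on the measure-valued control problems of [6, 12, 13]. They derive optimality conditions, and their computations return controls of the form (1.1). The optimality conditions, however, only confine the support to a level set of the norm of the adjoint state, and this set can be an interval or a Cantor set. Whether (1.2) really delivers finitely many steps is the question we address.

Finite support is known to follow from two mechanisms. One is a finite number of observations, through representer theorems [3, 4]. The other is analyticity of the adjoint state in linear elliptic and parabolic problems [5]. Neither is available for (1.2). Otherwise finite support is usually assumed, together with nondegeneracy of the dual variable. Hypotheses of this type underlie support recovery [7], linear convergence of algorithms [8, 16] and no-gap second order conditions [21]. For finitely many linear measurements, Poon and Peyré [17] obtain smooth dependence of the spikes for almost all data, under a nondegeneracy assumption or for one-dimensional Fourier sampling. We know of no published result that establishes finite support and nondegeneracy almost surely for a nonlinear state equation with distributed observation.

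We prove such a result when $\Omega_c\subseteq\Omega_o$ and $z_1$ contains Gaussian noise that is rough in space (Theorems 2.3 and 2.4). It covers all local solutions of the nonconvex problem, for every $\alpha>0$ and $\gamma\geq0$. Noise cannot be dispensed with: for small $\alpha$, any compactly supported positive measure on $\Omega_c$ is the total variation measure of an optimal control (Proposition 7.1). The distributed tracking term on $\Omega_c$ is essential to our proof. Pure terminal tracking and disjoint control and observation domains, which are used in the numerical examples of [2], are not covered.

The proof compares two estimates for the optimal value as a function of the target. After a quadratic term is removed this function is convex, even though (1.2) is not a convex problem. Gaussian integration by parts bounds its expected curvature from above. On the other hand, any four nearby points of the support force a definite amount of curvature. The reason is that mass can be moved among them at no first order cost, and the state responds by a localized bump. At small scales the two estimates leave room for only finitely many such clusters.

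The upper bound adapts Stein's lemma [20] and its use for counting active variables in finite dimensional convex regression [15, 22, 17]. A classical instance of noise producing a discrete contact set is Brownian motion with parabolic drift [9]. Oscillating variations supported in the set to be excluded are used in [14], and [21] shows that quadratic growth in the bounded Lipschitz norm forces finite support. Our nondegeneracy proof is a transversality argument in the spirit of [19].

Section 2 states the results. Section 3 collects what is needed about the state and adjoint equations, and Section 4 computes the response to four sources. Finiteness is proved in Section 5, and nondegeneracy and stability in Section 6. Section 7 contains the examples. Three technical proofs are given in the appendix.

## 2. Control space, noise and main results.

Throughout, $\Omega_c$ is a relatively closed subinterval of $\Omega$ with nonempty interior, $\Omega_o$ is open, and

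$$\Omega_c\subseteq\Omega_o\subseteq\Omega .$$

We write $Q=I\times\Omega$ and

$$V=L^2(I,H^1_0(\Omega)),\qquad V^*=L^2(I,H^{-1}(\Omega)),\qquad \mathcal B=C(\bar I,L^2(\Omega))\cap V,$$

with $\|q\|_V=\|q_x\|_{L^2(Q)}$. The norm and inner product of $L^2(I)$ are $\|\cdot\|_I$ and $(\cdot,\cdot)_I$. We denote time slices by $q(t)$ and put $q[x]=q(\cdot,x)$. For $q\in V$,

$$\|q[x]-q[x']\|_I\le|x-x'|^{1/2}\|q\|_V,\qquad q[0]=q[L]=0. \tag{2.1}$$

The control space $\mathcal M=\mathcal M(\Omega_c,L^2(I))$ consists of the $L^2(I)$-valued measures $du=u'\,d|u|$, where $\|u'\|_I=1$ and $\|u\|_{\mathcal M}=|u|(\Omega_c)<\infty$. It embeds into $V^*$ through $\langle u,q\rangle=\int(u'(x),q[x])_I\,d|u|$. The spaces $L^1(\Omega,L^2(I))$ and $L^2(I,L^1(\Omega))$ also embed into $V^*$.

Targets $z=(z_1,z_2)$ belong to $H=L^2(I\times\Omega_o)\times L^2(\Omega_o)$. The observation operator is $Oy=(y|_{I\times\Omega_o},y(T)|_{\Omega_o})$. The adjoint state $p$ of a control with state $y$ solves

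$$\begin{cases}-p_t-p_x-p_{xxx}-\gamma p_{xx}-yp_x=\chi_{\Omega_o}(y-z_1),\\ p(\cdot,0)=p(\cdot,L)=p_x(\cdot,0)=0,\\ p(T)=\chi_{\Omega_o}(y(T)-z_2).\end{cases} \tag{2.2}$$

The *dual certificate* is $h(x)=\alpha^2-\|p[x]\|_I^2$. We will see that $h\in C^2(\Omega)$.

**Definition 2.1.** A *local solution* is a control that minimizes $J_z$ among the controls in some $V^*$-neighbourhood of it. It is *nondegenerate* if it has the form (1.1), with $N\ge0$, distinct $x_i$ and $v_i\neq0$, and if

- $h>0$ on $\Omega_c\setminus\{x_1,\dots,x_N\}$;
- $h''(x_i)>0$ when $x_i$ is interior to $\Omega_c$, and $h'(x_i)\ne0$ when $x_i$ is an endpoint.

A target is *regular* if it has a neighbourhood in $H$ on which (1.2) has exactly one global solution, this solution is nondegenerate, $N$ is constant, and the $x_i$ and $v_i\in L^2(I)$ are $C^1$ functions of the target.

**Assumption 2.2.** The noise $\xi$ is a centred Gaussian random element of $H$ with Cameron-Martin space $\mathcal H$. There are $s\in(0,3/2)$ and a linear subspace $\Theta\subset C^1(\bar I)$, dense in $L^2(I)$, with the following property. For $\theta\in\Theta$ and $\phi\in C_c^\infty(\Omega_o)$, the element $\theta\otimes\phi:=(\theta(t)\phi(x),0)$ belongs to $\mathcal H$, and

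$$|\theta\otimes\phi|_{\mathcal H}\le C_\theta\|\phi\|_{H^s(\mathbb R)} .$$

This is a lower bound on the spatial roughness of the first component $\xi_1$. It holds with $s=1$ if $\xi_1$ is a Brownian sheet or has covariance $e^{-|t-t'|-|x-x'|}$. It holds with $s=1+\nu$ for a Matérn field of smoothness $\nu<1/2$. In these examples $\xi_2$ may be zero or any centred Gaussian element independent of $\xi_1$.

**Theorem 2.3.** *Let Assumption 2.2 hold. Let $z^\dagger\in H$ and $\sigma>0$ be arbitrary, and put $z=z^\dagger+\sigma\xi$. Almost surely,*

*(i) problem (1.2) has exactly one global solution and at most countably many local solutions;*

*(ii) every local solution is a finite sum of the form (1.1) and is nondegenerate;*

*(iii) the target $z$ is regular.*

*In particular, the regular targets form an open dense subset of $H$.*

**Theorem 2.4.** *In the setting of Theorem 2.3, let $N(z)$ be the number of sources in the global solution. For every $R>0$ there is a constant $C$, independent of $z^\dagger$ and $\sigma\in(0,1]$, such that*

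$$\mathbb E\big[N(z)\,\mathbf 1_{\{\|z\|_H\le R\}}\big]\le C\,\sigma^{-2/(5-2s)}\sqrt{\log(2/\sigma)} .$$

## 3. The state equation and first order optimality conditions.

### 3.1. Linear equations.

For $a\in\mathcal B$ put

$$L_aw=w_t+w_x+w_{xxx}-\gamma w_{xx}+(aw)_x,\qquad L_a^*q=-q_t-q_x-q_{xxx}-\gamma q_{xx}-aq_x,$$

with the boundary conditions of (1.3) and (2.2), respectively. We use the embedding $\mathcal B\hookrightarrow L^4(Q)$ and the bound

$$\|aq_x\|_{L^1(I,L^2(\Omega))}+\|aq_x\|_{L^2(I,L^1(\Omega))}\le C\|a\|_{\mathcal B}\|q\|_{\mathcal B}.$$

The next statement combines [2, Propositions 3.3, A.2 and A.4] with the definition of weak solutions given there.

**Proposition 3.1.** *Let $f\in V^*$, $\phi\in L^1(I,L^2(\Omega))$ and $w_0,q_T\in L^2(\Omega)$. The problems $L_aw=f$, $w(0)=w_0$ and $L_a^*q=\phi$, $q(T)=q_T$ have unique solutions in $\mathcal B$. The solution operators are bounded, uniformly for $a$ in bounded subsets of $\mathcal B$, and*

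$$(w,\phi)_{L^2(Q)}+(w(T),q_T)_{L^2(\Omega)}=\langle f,q\rangle+(w_0,q(0))_{L^2(\Omega)}. \tag{3.1}$$

A function $w\in\mathcal B$ that vanishes near $x=0$ and $x=L$ and satisfies $L_aw=f$ in distributions is such a solution, as one sees by mollifying in $x$.

The adjoint solution operator is in fact bounded, with the same uniformity, into the Banach space

$$\mathcal P=\{q\in\mathcal B:\ \Lambda q:=q_t+q_{xxx}+\gamma q_{xx}\in L^1(I,L^2(\Omega))\}$$

equipped with the graph norm, because $\Lambda q=-\phi-(1+a)q_x$.

**Lemma 3.2.** *Let $\omega\subset\Omega$ be a compact interval.*

*(i) The space $\mathcal P$ embeds compactly into $C(\bar\Omega,L^2(I))$ and continuously into $C^1(\omega,L^2(I))$.*

*(ii) The bilinear map $(p,q)\mapsto(p[\cdot],q[\cdot])_I$ is bounded from $\mathcal P\times\mathcal P$ to $C^2(\omega)$.*

*(iii) Let $g\in L^2(Q)$ vanish outside $I\times\omega$. The solution of $L_aw=g_x$, $w(0)=0$ satisfies $\|w\|_{\mathcal B}\le C\|g\|_{L^1(\omega,L^2(I))}$, uniformly for bounded $a$.*

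The proof is in Appendix A.1.

### 3.2. The nonlinear equation.

For $\gamma=0$, [2] works with a constraint on the control or an additional penalty. A weighted energy estimate of Kato's type [10] makes this unnecessary. For completeness we prove the following in Appendix A.2.

**Lemma 3.3.** *For $u\in V^*$, equation (1.3) has a unique solution $y=S(u)\in\mathcal B$. The map $S$ is bounded and Lipschitz continuous on bounded sets. If $u_n\rightharpoonup^*u$ in $\mathcal M$, then $S(u_n)\to S(u)$ in $L^2(I,C(\bar\Omega))$ and $OS(u_n)\rightharpoonup OS(u)$ in $H$.*

### 3.3. Optimality conditions.

Let $\bar u$ have state $\bar y$ and adjoint state $p$, and define

$$\Gamma(w)=\|Ow\|_H^2+\int_Qp_x\,w^2 .$$

For another control $u$, the difference $d=S(u)-\bar y$ solves

$$L_{\bar y}d=u-\bar u-\tfrac12(d^2)_x,\qquad d(0)=0. \tag{3.2}$$

Pairing with $p$ by (3.1) gives the exact expansion

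$$J_z(u)-J_z(\bar u)=\tfrac12\Gamma(d)+\langle u-\bar u,p\rangle+\alpha\|u\|_{\mathcal M}-\alpha\|\bar u\|_{\mathcal M}. \tag{3.3}$$

**Proposition 3.4.** *(i) If $\bar u$ minimizes $J_z$ on an $\mathcal M$-ball centred at $\bar u$, then*

$$h\ge0\ \text{ on }\Omega_c,\qquad h=0\ \text{ on }\operatorname{supp}\bar u,\qquad d\bar u=-\alpha^{-1}p[x]\,d|\bar u|. \tag{3.4}$$

*(ii) Global solutions exist. If $z_n\to z$ in $H$ and $u_n$ are global solutions for $z_n$, then a subsequence converges weak-$*$ to a global solution for $z$, and the adjoint states converge in $\mathcal P$.*

*Proof.* (i) Insert $u=\bar u+t(v-\bar u)$ in (3.3). Since $\Gamma(d)=O(t^2)$, we get $\langle v-\bar u,p\rangle+\alpha\|v\|_{\mathcal M}\geq\alpha\|\bar u\|_{\mathcal M}$ for all $v\in\mathcal M$. Hence $\|p[x]\|_I\le\alpha$ on $\Omega_c$ and $\langle\bar u,p\rangle=-\alpha\|\bar u\|_{\mathcal M}$. This gives (3.4); compare [2, Proposition 6.7].

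(ii) We have $\alpha\|u\|_{\mathcal M}\le J_z(u)$, and by Lemma 3.3 the tracking term and the norm are both weak-$*$ sequentially lower semicontinuous. This gives existence. It also shows that a weak-$*$ limit $u$ of the $u_n$ is a global solution, with $J_{z_n}(u_n)\to J_z(u)$. Both terms must then converge separately, so $Oy_n\to Oy$ strongly. Finally,

$$L^*_{y_n}(p_n-p)=\chi_{\Omega_o}(y_n-y-z_{1,n}+z_1)+(y_n-y)p_x\to0\quad\text{in }L^1(I,L^2(\Omega)),$$

and $p_n(T)\to p(T)$ in $L^2(\Omega)$. ∎

## 4. The response to four sources.

Let $x_1<x_2<x_3<x_4$. Let $M_1$ and $M_2$ be the hat functions of integral one with nodes $(x_1,x_2,x_3)$ and $(x_2,x_3,x_4)$, and put

$$\Psi(x)=\int_0^x(M_1-M_2).$$

This is the quadratic B-spline with knots $x_i$. It vanishes outside $[x_1,x_4]$, and $\Psi'''$ is a linear combination of the $\delta_{x_i}$. Moreover

$$0\le\Psi\le1,\qquad\|\Psi'\|_{L^1}\le2,\qquad\int\Psi=\frac{x_4-x_1}{3}. \tag{4.1}$$

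The mass of $\Psi'''$ blows up as the knots approach each other. The following bounds are nevertheless uniform.

**Proposition 4.1.** *Let $R>0$ and let $\omega\subset\Omega$ be a compact interval. There is a constant $C_0$ with the following property. Let $\|u\|_{\mathcal M}\le R$ and $\|z\|_H\le R$, let $y$ and $p$ be the state and adjoint state of $u$, and let $x_1<\dots<x_4$ lie in $\omega$. Then the solution of*

$$L_yw=p\,\Psi''',\qquad w(0)=0 \tag{4.2}$$

*satisfies $\|w-p\Psi\|_{\mathcal B}\le C_0$ and $\Gamma(w)\le C_0$.*

*Proof.* The norms $\|y\|_{\mathcal B}$ and $\|p\|_{\mathcal P}$ are bounded in terms of $R$. In distributions,

$$(p\Psi)_{xxx}=\Psi p_{xxx}+3(p_x\Psi')_x+p\Psi'''.$$

The operators $L_y$ and $-L_y^*$ have the same principal part. We can therefore eliminate $\Psi(p_t+p_{xxx})$ by (2.2), and obtain

$$L_y(p\Psi)=p\Psi'''+g_x+f,$$

where

$$\begin{aligned} g&=(3p_x-\gamma p)\Psi'+\big((1+y)p-2\gamma p_x\big)\Psi,\\ f&=\gamma p_x\Psi'-\big(\chi_{\Omega_o}(y-z_1)+(1+y)p_x\big)\Psi .\end{aligned}$$

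Only $\Psi$ and $\Psi'$ occur in $g$ and $f$. By Lemma 3.2(i), $p$ and $p_x$ are bounded in $C(\omega,L^2(I))$. Hence (4.1) bounds $g$ in $L^1(\omega,L^2(I))$ and $f$ in $V^*$. Also $g\in L^2(Q)$, and $g$ vanishes outside $I\times\omega$.

The function $\rho=w-p\Psi$ solves $L_y\rho=-g_x-f$ with $\rho(0)=-p(0)\Psi$. It is thus bounded in $\mathcal B$, by Proposition 3.1 and Lemma 3.2(iii). Since $|w|\le|p|+|\rho|$, the function $w$ is bounded in $C(\bar I,L^2(\Omega))$ and in $L^4(Q)$. This bounds $\Gamma(w)$. ∎

## 5. Finiteness of the support.

### 5.1. Curvature of the value function.

For a nonempty bounded set $K\subset\mathcal M$ define

$$\Phi(z)=\tfrac12\|z\|_H^2-\inf_KJ_z=\sup_{u\in K}\Big\{(z,OS(u))_H-\tfrac12\|OS(u)\|_H^2-\alpha\|u\|_{\mathcal M}\Big\}.$$

This function is convex and Lipschitz continuous on $H$. If $u$ minimizes $J_z$ on $K$, then $OS(u)\in\partial\Phi(z)$. For $e\in H$, let $\partial_e\Phi$ be the right directional derivative, and let

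$$\Delta_e\Phi(z)=\liminf_{n\to\infty}n^2\big(\Phi(z+e/n)+\Phi(z-e/n)-2\Phi(z)\big)\in[0,\infty].$$

We call $\bar u$ an *interior minimizer* if it minimizes $J_z$ on $K$ and $K$ contains an $\mathcal M$-ball centred at $\bar u$.

**Lemma 5.1.** *Let $\bar u$ be an interior minimizer, with state $\bar y$ and adjoint state $p$. Let $\nu=\sum c_i\delta_{x_i}$ be a finite sum with $x_i\in\operatorname{supp}\bar u$, and let $L_{\bar y}w=p\nu$, $w(0)=0$. Then*

$$\Delta_e\Phi(z)\ge2\lambda(e,Ow)_H-\lambda^2\Gamma(w)\qquad\text{for all }\lambda\in\mathbb R,\ e\in H. \tag{5.1}$$

*Proof.* We first take $\nu=\psi|\bar u|$ with $\psi$ bounded and measurable. By (3.4),

$$u_t:=\bar u+t\,p\nu=(1-t\alpha\psi)\bar u.$$

For small $|t|$ this control lies in $K$, and

$$\langle u_t-\bar u,p\rangle=t\alpha^2\int\psi\,d|\bar u|=\alpha\|\bar u\|_{\mathcal M}-\alpha\|u_t\|_{\mathcal M}.$$

By (3.2), $S(u_t)=\bar y+tw+O(t^2)$ in $\mathcal B$. Hence (3.3) gives $J_z(u_t)-J_z(\bar u)=\frac12t^2\Gamma(w)+O(|t|^3)$. Using $u_{\pm\lambda t}$ as competitors, we find

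$$\Phi(z\pm te)\ge\Phi(z)\pm t(e,O\bar y)_H+\lambda t^2(e,Ow)_H-\tfrac12\lambda^2t^2\Gamma(w)+O(|t|^3).$$

Adding the two inequalities proves (5.1) for such $\nu$.

The points $x_i$ need not be atoms of $\bar u$. To treat $\nu=\sum c_i\delta_{x_i}$, replace each $\delta_{x_i}$ by the normalized restriction of $|\bar u|$ to $(x_i-1/n,x_i+1/n)$. By (2.1) the resulting sources converge to $p\nu$ in $V^*$. The solutions then converge in $\mathcal B$, and (5.1) passes to the limit. ∎

From now on $z=z^\dagger+\sigma\xi$. We use a standard property of Gaussian measures [1, Chapter 3]: if $e_1,\dots,e_d$ are orthonormal in $\mathcal H$, then

$$\xi=\sum_{k=1}^dg_ke_k+\xi', \tag{5.2}$$

where the $g_k$ are independent standard normal variables, independent of $\xi'$.

**Lemma 5.2.** *Let $e\in\mathcal H\setminus\{0\}$. Almost surely $\Phi$ has a two-sided derivative at $z$ in direction $e$. There is a standard normal variable $g_e$ such that*

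$$\mathbb E\,\Delta_e\Phi(z)\le\sigma^{-1}|e|_{\mathcal H}\;\mathbb E\big[g_e\,\partial_e\Phi(z)\big].$$

*Proof.* Apply (5.2) to $e/|e|_{\mathcal H}$ and condition on $\xi'$. Then $\Phi(z)=\varphi(\tau)$, where $\varphi(\tau)=\Phi(z^\dagger+\sigma\xi'+\tau e)$ is convex and Lipschitz, and $\tau=\sigma g_e/|e|_{\mathcal H}$ has a Gaussian density $\varrho$. The function $\varphi$ is differentiable almost everywhere.

The second differences of $\varphi$ are nonnegative. We apply Fatou's lemma and move the differences onto $\varrho$. This bounds the conditional expectation of $\Delta_e\Phi$ by

$$\int\varphi\varrho''=-\int\varphi'\varrho'=\sigma^{-2}|e|^2_{\mathcal H}\int\tau\varphi'(\tau)\varrho(\tau)\,d\tau .$$

Integration over $\xi'$ finishes the proof. ∎

### 5.2. Counting the sources.

**Proposition 5.3.** *Let $R>0$, $\sigma\in(0,1]$, and let $K\subset\{\|u\|_{\mathcal M}\le R\}$ be nonempty. There is a random variable $Z$ with*

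$$\mathbb EZ\le C\sigma^{-2/(5-2s)}\sqrt{\log(2/\sigma)}$$

*such that, whenever $\|z\|_H\le R$, every interior minimizer has at most $Z$ support points. The constant $C$ does not depend on $K$, $z^\dagger$ or $\sigma$.*

*Proof.* *Step 1: test directions.* The adjoint states with $\|u\|_{\mathcal M},\|z\|_H\le R$ are bounded in $\mathcal P$. By (2.1) and (3.4), the supports in question lie in a fixed compact interval $\omega\subset\Omega_c$. By Lemma 3.2(i), the traces $p[x]$ form a relatively compact subset of $L^2(I)$. So there is a finite set $\Theta_0\subset\Theta$ of unit vectors such that every trace of norm $\alpha$ satisfies $(\theta,p[x])_I\ge\alpha/2$ for some $\theta\in\Theta_0$.

Fix $\eta\in C_c^\infty(-3,3)$ with $\eta'''=1$ on $[-2,2]$. Let $r$ run through the dyadic numbers $2^{-j}\le r_0$, where $r_0\le1$ is small and depends only on $R$ and the fixed data. For integers $m$ with $\operatorname{dist}(mr,\omega)\le r$ and for $\theta\in\Theta_0$, put

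$$\phi_{r,m}(x)=\eta'''(x/r-m),\qquad e_{\theta,r,m}=\theta\otimes\phi_{r,m}.$$

For small $r_0$ these functions are supported in $\Omega_o$. There are at most $C/r$ indices $m$, and Assumption 2.2 gives

$$|e_{\theta,r,m}|_{\mathcal H}\le Cr^{1/2-s}. \tag{5.3}$$

*Step 2: a cluster forces curvature.* Let $\|z\|_H\le R$. Let $x_1<\dots<x_4$ be support points of an interior minimizer, with $r/2<x_4-x_1\le r$. Choose $m$ with $|mr-x_1|\le r$, and $\theta\in\Theta_0$ with $(\theta,p[x_1])_I\ge\alpha/2$. Then $\phi_{r,m}=1$ on $[x_1,x_4]$. By (2.1), $(\theta,p[x])_I\ge\alpha/4$ on this interval if $r_0$ is small.

Let $w=p\Psi+\rho$ solve (4.2). The function $x\mapsto(\theta,\rho[x])_I$ is uniformly Hölder continuous of order $1/2$, by Proposition 4.1 and (2.1). Since $\int\phi_{r,m}=0$, we obtain from (4.1)

$$(e_{\theta,r,m},Ow)_H=\int\Psi\,(\theta,p[x])_I\,dx+\int\phi_{r,m}\,(\theta,\rho[x])_I\,dx\ge\frac{\alpha r}{24}-Cr^{3/2}\ge\frac{\alpha r}{48}$$

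for small $r_0$. We use Lemma 5.1 with $\nu=\Psi'''$, insert $\Gamma(w)\le C_0$, and optimize in $\lambda$. This yields

$$\Delta_{e_{\theta,r,m}}\Phi(z)\ge c\,r^2. \tag{5.4}$$

*Step 3: the total curvature at scale $r$.* Fix $\theta$ and $r$, and write $e_m=e_{\theta,r,m}$. For $u\in K$ and $y=S(u)$, the function $Y(x)=(\theta,y[x])_I$ is bounded in $H^1_0(\Omega)$. Testing (1.3) with $\theta$ gives

$$(Y''-\gamma Y')'=(\theta,u)_I+\int_I\theta'y\,dt-\big[\theta y\big]_{t=0}^{t=T}-Y'-\int_I\theta\,yy_x\,dt .$$

The right-hand side is a measure of bounded mass. It follows first that $Y''$ is bounded in $L^2(\Omega)$, and then that $Y'''$ is a measure of bounded mass. The functions $\eta(\cdot/r-m)$ have bounded overlap, so three integrations by parts give

$$\sum_m|(e_m,OS(u))_H|=r^3\sum_m\Big|\int\eta(x/r-m)\,dY'''\Big|\le Cr^3\qquad\text{for all }u\in K .$$

Let $\ell\in\partial\Phi(z)$. By Lemma 5.2, almost surely $\partial_{e_m}\Phi(z)=(\ell,e_m)_H$ for all $m$. Put $e=\sum_m\pm e_m$, with the signs of these numbers. Then

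$$\sum_m|\partial_{e_m}\Phi(z)|=(\ell,e)_H\le\Phi(z+e)-\Phi(z)\le\sup_{u\in K}(e,OS(u))_H\le Cr^3 .$$

For $C/r$ standard normal variables, independent or not, $\mathbb E\max_m|g_{e_m}|\le C\sqrt{\log(2/r)}$. Lemma 5.2 and (5.3) therefore give

$$\mathbb E\sum_m\Delta_{e_m}\Phi(z)\le C\sigma^{-1}r^{7/2-s}\sqrt{\log(2/r)}. \tag{5.5}$$

*Step 4: conclusion.* Fix a dyadic $r_*\le r_0$. Take any $n$ support points of an interior minimizer, and split them in increasing order into $\lfloor n/4\rfloor$ quadruples. The convex hulls of the quadruples are disjoint, so at most $L/r_*$ of them have diameter larger than $r_*$.

Each of the remaining quadruples yields an index $(\theta,r,m)$ with $r\le r_*$ for which (5.4) holds. One index arises from at most eight quadruples, since their hulls have length greater than $r/2$ and lie in an interval of length $4r$. Hence

$$n\le Z:=3+\frac{4L}{r_*}+\frac{32}{c}\sum_{r\le r_*}r^{-2}\sum_{\theta,m}\Delta_{e_{\theta,r,m}}\Phi(z).$$

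Because $s<3/2$, (5.5) can be summed over the dyadic scales:

$$\mathbb EZ\le C\Big(r_*^{-1}+\sigma^{-1}r_*^{3/2-s}\sqrt{\log(2/r_*)}\Big).$$

We choose $r_*$ comparable to $r_0\,\sigma^{2/(5-2s)}$. ∎

**Proposition 5.4.** *Almost surely, assertion (i) of Theorem 2.3 holds and every local solution has finite support.*

*Proof.* After rescaling $\xi$ we may assume $\sigma\le1$. Consider the countable family of nonempty sets

$$K=\{u\in\mathcal M:\ \|u\|_{\mathcal M}\le R,\ \|u-f\|_{V^*}\le\varepsilon\},$$

where $R\in\mathbb N$, $\varepsilon\in\mathbb Q_{>0}\cup\{\infty\}$, and $f$ lies in a countable dense subset of $V^*$. Every local solution is an interior minimizer for one of these sets, with $R\ge\|z\|_H$. Almost surely all the corresponding variables $Z$ are finite. This proves finiteness of the supports.

Choose linearly independent elements $e_1,e_2,\dots$ of the form $\theta\otimes\phi$ whose span is dense in $L^2(I\times\Omega_o)\times\{0\}$. Almost surely, for each $K$, the function $\Phi$ has two-sided derivatives at $z$ in all these directions. The observations of two minimizers on $K$ are both subgradients, so their states agree on $I\times\Omega_o$. By (1.3) and $\Omega_c\subseteq\Omega_o$, the two controls agree.

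Thus each $K$ contains at most one minimizer, and there are at most countably many local solutions. Taking $\varepsilon=\infty$ and $R$ large gives uniqueness of the global solution. ∎

## 6. Nondegeneracy and stability.

### 6.1. The optimality system for finitely many sources.

A *configuration* consists of $M$ distinct points $x_1,\dots,x_M\in\Omega_c$, where $M\in\{N,N+1\}$. Each point is either *pinned* at a specified endpoint of $\Omega_c$ or *free* in the interior of $\Omega_c$. There are countably many types of configurations.

For a fixed type, let $\mathbf x\in\mathbb R^n$ collect the free points, and let $\mathbf v\in(L^2(I)\setminus\{0\})^N$. Let $p$ and $h$ belong to the control $\sum_{i\le N}v_i\delta_{x_i}$ and the target $z$. The point $x_{N+1}$, if present, carries no source. Define

$$F(\mathbf x,\mathbf v,z)=\Big(\big(\alpha v_i/\|v_i\|_I+p[x_i]\big)_{i\le N},\ \big(h'(x_i)\big)_{x_i\text{ free}}\Big)\in L^2(I)^N\times\mathbb R^n .$$

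By (3.4), a finitely supported local solution is a zero of $F$ with $M=N$. If it is degenerate, it gives a zero of $(F,G)$ for one of the following choices:

- $M=N$ and $G=h''(x_i)$ for a free point $x_i$;
- $M=N$ and $G=h'(x_i)$ for a pinned point $x_i$;
- $M=N+1$ and $G=h(x_{N+1})$.

**Lemma 6.1.** *The map $(\mathbf x,\mathbf v,z)\mapsto p\in\mathcal P$ is of class $C^1$.*

The proof is in Appendix A.3. Together with Lemma 3.2, it shows that $F$ is $C^1$. It also shows that $G$ is continuous, and $C^1$ in $(\mathbf v,z)$ for fixed $\mathbf x$. We do not know that $G$ is differentiable in $\mathbf x$, and the argument below avoids this.

The derivative of $v\mapsto v/\|v\|_I$ is a positive multiple of the identity plus an operator of rank one. The derivative of $\mathbf v\mapsto p[x_i]$ is compact, by Lemma 3.2(i). Hence $D_{(\mathbf x,\mathbf v)}F$ is a Fredholm operator of index zero. Likewise, $D_{\mathbf v}F$ and $D_{\mathbf v}(F,G)$ have closed ranges of finite codimension.

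Let $E_d=\operatorname{span}\{e_1,\dots,e_d\}\subset\mathcal H$, with the $e_k$ from the proof of Proposition 5.4.

**Lemma 6.2.** *At every zero of $(F,G)$ there is a $d$ such that the derivative of $(F,G)$ with respect to $(\mathbf v,z)$, restricted to $L^2(I)^N\times E_d$, is onto. The same holds at every zero of $F$, for $F$ alone, when $M=N$.*

*Proof.* Since the range of the $\mathbf v$-derivative is closed and of finite codimension, it suffices to show that variations of $z_1$ have dense image.

Let $q=\theta(t)\zeta(x)$ with $\theta\in C_c^\infty(I)$ and $\zeta\in C_c^\infty(\Omega_o)$. The variation $\dot z=(-L_y^*q,0)$ produces

$$\dot p=q,\qquad\dot h=-2\zeta P,\qquad\text{where }P(x)=(\theta,p[x])_I.$$

The function $P$ is $C^2$ by Lemma 3.2(ii). At the zeros considered, $\|p[x_i]\|_I=\alpha$ for all $i\le M$. So for each $i$ we can choose $\theta$ with $P(x_i)\neq0$.

Suppose a continuous linear functional annihilates all these variations, and take $\zeta$ supported near a single $x_i$. If $i\le N$, we can prescribe $\dot h'(x_i)$ and $\dot h''(x_i)$ arbitrarily while keeping $q[x_i]=0$. If $i=N+1$, we can prescribe $\dot h(x_i)$ and $\dot h'(x_i)$ arbitrarily. The scalar components of $(F,G)$ at one point involve derivatives of $h$ of different orders, so all scalar coefficients of the functional vanish. Taking $\zeta(x_i)=1$ and $\theta$ arbitrary shows that its $L^2(I)$-components vanish too. ∎

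**Proposition 6.3.** *Almost surely, no system $(F,G)=0$ has a solution with target $z$, and $D_{(\mathbf x,\mathbf v)}F$ is invertible at every zero of $F(\cdot,\cdot,z)$ with $M=N$.*

*Proof.* Fix the type, the choice of $G$, and $d$. In this proof $D$ denotes the derivative with respect to $(\mathbf v,z)$ restricted to $L^2(I)^N\times E_d$.

Let $A$ be the set of zeros of $(F,G)$ at which $D(F,G)$ is onto. This set is relatively open in the zero set, and so it is Borel. Indeed, $DF$ is norm continuous, and $DG$ applied to a continuous section of $\ker DF$ is continuous.

Fix a coset $z^0+E_d$. Let $\Sigma$ be the set of zeros of $F$ with target in this coset at which $DF$ is onto. By the implicit function theorem, $\Sigma$ is a second countable $C^1$ manifold of dimension $d$, and $\mathbf x:\Sigma\to\mathbb R^n$ is a submersion.

On each fibre of this submersion, $G$ is $C^1$, and its differential along the fibre is nonzero at the points of $A$. Thus $A$ meets each fibre in a null set. By Fubini's theorem in charts, $A\cap\Sigma$ is a null set of $\Sigma$. The projection $\pi:\Sigma\to z^0+E_d$ is a $C^1$ map between manifolds of equal dimension, so $\pi(A\cap\Sigma)$ is Lebesgue null.

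For $M=N$, the points of $\Sigma$ at which $D_{(\mathbf x,\mathbf v)}F$ is not invertible are the critical points of $\pi$. Their image is null by Sard's theorem.

In both cases the exceptional targets form a projection of a Borel set, which is universally measurable, and they meet every coset of $E_d$ in a null set. By (5.2) they have probability zero. Lemma 6.2 and a countable union finish the proof. ∎

### 6.2. Proofs of the main results.

*Proof of Theorem 2.3.* Assertions (i) and (ii) follow from Propositions 5.4 and 6.3. For (iii), fix a target $z$ for which the conclusions of both propositions hold. Let $\bar u=\sum_{i\le N}v_i\delta_{x_i}$ be its global solution.

Let $z_k\to z$, and let $u_k$ be any global solutions for $z_k$. By Proposition 3.4(ii) and uniqueness, $u_k\rightharpoonup^*\bar u$ and $p_k\to p$ in $\mathcal P$. By Lemma 3.2, $h_k\to h$ uniformly on $\bar\Omega$ and in $C^2$ on compact subintervals. Note that $h=\alpha^2$ on $\partial\Omega$.

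For large $k$, the zeros of $h_k$ in $\Omega_c$ therefore lie in small disjoint neighbourhoods of the $x_i$. Near a free point $h_k''>0$, and near a pinned point $h_k'\ne0$. Since $h_k\ge0$ on $\Omega_c$, each neighbourhood contains at most one zero in $\Omega_c$. In the pinned case this zero can only be the endpoint. By weak-$*$ convergence, $u_k$ charges each neighbourhood.

Hence $u_k=\sum_{i\le N}v_{i,k}\delta_{x_{i,k}}$ is nondegenerate and of the same type as $\bar u$, with $x_{i,k}\to x_i$ and $v_{i,k}\rightharpoonup v_i$. The directions $v_{i,k}/\|v_{i,k}\|_I=-p_k[x_{i,k}]/\alpha$ converge strongly, so $v_{i,k}\to v_i$ strongly.

Consequently, for all targets close to $z$, every global solution is nondegenerate and is a zero of $F$ close to $(\mathbf x,\mathbf v)$. Since $D_{(\mathbf x,\mathbf v)}F$ is invertible, there is only one such zero, and it is a $C^1$ function of the target. Global solutions exist, so $z$ is regular.

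The set of regular targets is open by definition. Applying (iii) with $\sigma=1/k$ and letting $k\to\infty$ shows that every $z^\dagger$ lies in its closure. ∎

*Proof of Theorem 2.4.* The function $N$ is locally constant on the regular targets, so $N(z)$ is a random variable. If $\|z\|_H\le R$, the global solution satisfies $\alpha\|\bar u\|_{\mathcal M}\le J_z(0)\le C_R$. It is then an interior minimizer on a fixed ball of $\mathcal M$, and Proposition 5.3 applies. ∎

## 7. Examples: the role of the noise.

The last result shows that exceptional targets exist, and that a negative power of $\sigma$ is needed in Theorem 2.4.

**Proposition 7.1.** *Let $\omega\subset\Omega_c$ be a compact interval of positive length. There is an $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$.*

*(i) For every finite positive measure $\mu$ on $\omega$ there is a target $z^\dagger$ whose unique global solution $\bar u$ satisfies $|\bar u|=\mu$.*

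*(ii) If $\mu$ is Lebesgue measure and $0<\|z-z^\dagger\|_H\le1$, then every global solution for $z$ has at least $c\|z-z^\dagger\|_H^{-1/3}-1$ support points, with $c>0$ independent of $z$.*

*Proof.* (i) Choose $\theta\in C_c^\infty(I)$ with $\|\theta\|_I=1$, and $\zeta\in C_c^\infty(\Omega_o)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\omega$. Put $p=\alpha\theta\zeta$, and choose $\alpha_0$ so that $|p_x|\le1/2$. Define

$$\bar u=-\theta\mu,\qquad\bar y=S(\bar u),\qquad z^\dagger=O\bar y-(L^*_{\bar y}p,0).$$

Then $p$ is the adjoint state of $\bar u$, and (3.4) holds. Since $p_x$ is supported in $I\times\Omega_o$, (3.3) gives

$$J_{z^\dagger}(u)-J_{z^\dagger}(\bar u)\ge\tfrac14\|Od\|_H^2,\qquad d=S(u)-\bar y. \tag{7.1}$$

As before, $Od=0$ implies $u=\bar u$.

(ii) Let $\varepsilon=\|z-z^\dagger\|_H$, and let $u$ be a global solution for $z$ with $N<\infty$ support points. From $J_z(u)\le J_z(\bar u)$ and (7.1) we get $\|Od\|_H\le4\varepsilon$.

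Divide $\omega$ into $2N+2$ cells of equal length $\ell$. At least half of the open cells miss the support of $u$. On each of these place a rescaled copy of a fixed smooth bump with mean value one, and let $q$ be $\theta$ times the sum of the bumps. By (3.1) and (3.2),

$$\frac{|\omega|}2\le\langle u-\bar u,q\rangle=(L^*_{\bar y}q,d)_{L^2(Q)}-\frac12\int_Qq_xd^2\le C(\ell^{-3}\varepsilon+\ell^{-1}\varepsilon^2).$$

Hence $\ell\le C\varepsilon^{1/3}$. ∎

**Remark 7.2.** We do not claim that the threshold $s<3/2$ or the exponent in Theorem 2.4 is optimal. White noise does not take values in $H$ and is not covered. The theorems describe the structure of the reconstruction. They do not say that $N(z)$ equals the number of steps in the bottom that generated $z^\dagger$.

## Appendix A. Estimates for the state and adjoint equations.

### A.1. Local smoothing.

We use the estimates of Kenig, Ponce and Vega [11, Theorem 3.5] in the following form. The solution of $v_t+v_{xxx}=g_x+f$ on $I\times\mathbb R$ satisfies

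$$\|v\|_{C(\bar I,L^2(\mathbb R))}+\|v_x\|_{C_b(\mathbb R,L^2(I))}\le C\big(\|v(0)\|_{L^2(\mathbb R)}+\|f\|_{L^1(I,L^2(\mathbb R))}+\|g\|_{L^1(\mathbb R,L^2(I))}\big). \tag{A.1}$$

The term $f$ is included by Minkowski's inequality, and continuity follows by approximation with smooth data. Fix $\zeta\in C_c^\infty(\Omega)$ equal to one near $\omega$.

*Proof of Lemma 3.2.* (i) A bounded subset of $\mathcal P$ is bounded in $V$, with time derivatives bounded in $L^1(I,H^{-2}(\Omega))$. By the Aubin-Lions-Simon lemma [18, Corollary 4], it is relatively compact in $L^2(I,C(\bar\Omega))$, which embeds into $C(\bar\Omega,L^2(I))$.

For $p\in\mathcal P$, the function $v=\zeta p$ solves $v_t+v_{xxx}=g_x+f$ with

$$g=(3\zeta'-\gamma\zeta)p_x,\qquad f=\zeta\Lambda p+\gamma\zeta'p_x+\zeta'''p .$$

Estimate (A.1) gives the second embedding.

(ii) Put $U(x)=\|p[x]\|_I^2$ and $W(x)=\|p_x[x]\|_I^2$. We have

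$$2p\Lambda p=(p^2)_t+(p^2)_{xxx}-3(p_x^2)_x+\gamma(p^2)_{xx}-2\gamma p_x^2.$$

Integration in time, justified by mollifying in $x$, gives

$$(U''+\gamma U'-3W)'=2\gamma W+p(0)^2-p(T)^2+2\int_Ip\,\Lambda p\,dt .$$

The right-hand side is bounded in $L^1(\Omega)$ by $C\|p\|^2_{\mathcal P}$. By (i), $U$ is bounded in $C^1(\omega)$ and $W$ in $C(\omega)$ by the same quantity. Hence $U''$ is continuous and $\|U\|_{C^2(\omega)}\le C\|p\|_{\mathcal P}^2$. The claim follows by polarization.

(iii) Solve $v_t+v_{xxx}=g_x$, $v(0)=0$ on the line. By (A.1), $\|\zeta v\|_{\mathcal B}\le C\|g\|_{L^1(\omega,L^2(I))}$. Moreover

$$L_a(\zeta v)-g_x=\zeta'''v+\big(3\zeta'v_x+(1+a)\zeta v-\gamma(\zeta v)_x\big)_x$$

obeys the same bound in $V^*$. Apply Proposition 3.1 to $w-\zeta v$. ∎

### A.2. The nonlinear state equation.

*Proof of Lemma 3.3.* By [2, Proposition 3.7], a solution exists for a time depending only on $\|y_0\|_{L^2}$ and $\|u\|_{V^*}$. On an interval of existence $[0,\tau]$ put

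$$E=\max_{t\le\tau}\|y(t)\|_{L^2(\Omega)},\qquad D=\|y_x\|_{L^2((0,\tau)\times\Omega)}.$$

We test with $y$ and with $xy$. This is justified by approximating the source $u-yy_x\in V^*$ and the initial value in the linear equation. The first test gives $E^2\le C(1+D)$. The second gives

$$\frac12\frac d{dt}\int xy^2+\frac32\int y_x^2+\gamma\int xy_x^2=\frac12\int y^2+\frac13\int y^3+\langle u,xy\rangle .$$

Since $\int|y|^3\le C\|y\|_{L^2}^{5/2}\|y_x\|_{L^2}^{1/2}$, we obtain

$$D^2\le C(1+E^2+E^{5/2}D^{1/2}+D)\le C(1+D)^{7/4}.$$

So $D$ and $E$ are bounded in terms of the data, and the solution is global.

The difference of two solutions satisfies $L_{(y+\tilde y)/2}(y-\tilde y)=u-\tilde u$. This gives uniqueness and the Lipschitz bound.

If $u_n\rightharpoonup^*u$, the states are bounded in $\mathcal B$, with time derivatives bounded in $L^2(I,H^{-2}(\Omega))$. A subsequence converges to some $\tilde y$ in $L^2(I,C(\bar\Omega))$, and then $y_n^2\to\tilde y^2$ in $L^2(Q)$. The sources $u_n-\frac12(y_n^2)_x$ converge weakly in $V^*$. By Proposition 3.1, $y_n\rightharpoonup\tilde y$ in $\mathcal B$ and $\tilde y=S(u)$. Uniqueness of the limit gives convergence of the whole sequence. ∎

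### A.3. Moving a source.

*Proof of Lemma 6.1.* Let $\mathcal L:V^*\to\mathcal B$ be the solution operator of $L_0$ with zero initial value. For $c\in\omega$ and $v\in L^2(I)$ put $A(c)v=\mathcal L(v\delta_c)$. Since $\delta_c-\delta_{c'}=\partial_x\mathbf 1_{(c,c')}$ for $c<c'$, Lemma 3.2(iii) gives

$$\|A(c)v-A(c')v\|_{\mathcal B}\le C|c-c'|\,\|v\|_I. \tag{A.2}$$

Put $\pi_c(x)=\frac12\zeta(x)(x-c)_+^2$. The map $c\mapsto\pi_c$ is $C^1$ with values in $H_0^1(\Omega)$, and $\pi_c'''=\delta_c+k_c$ with $k_c$ smooth in $(c,x)$. For $v\in C_c^\infty(I)$,

$$A(c)v=v\pi_c-\mathcal L\big(v_t\pi_c+v(k_c+\pi_c'-\gamma\pi_c'')\big),$$

which is $C^1$ in $c$. By (A.2) and density, $c\mapsto A(c)v$ is $C^1$ for every $v\in L^2(I)$, with derivative bounded by $C\|v\|_I$. Both partial derivatives of $(c,v)\mapsto A(c)v$ are therefore continuous, and this map is $C^1$.

The state solves

$$y+\tfrac12\mathcal L\big((y^2)_x\big)=\sum_{i\le N}A(x_i)v_i+y^0,$$

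where $L_0y^0=0$ and $y^0(0)=y_0$. The linearization $w\mapsto w+\mathcal L((yw)_x)$ is invertible on $\mathcal B$: the preimage of $f$ is $f+\tilde w$, where $L_y\tilde w=-(yf)_x$ and $\tilde w(0)=0$. By the implicit function theorem, $y$ is a $C^1$ function of $(\mathbf x,\mathbf v)$.

Finally, let $\mathcal R$ be the solution operator of $L_0^*$ with values in $\mathcal P$. Then

$$p-\mathcal R(yp_x,0)=\mathcal R\big(\chi_{\Omega_o}(y-z_1),\ \chi_{\Omega_o}(y(T)-z_2)\big).$$

The operator on the left depends affinely on $y\in\mathcal B$. It is invertible on $\mathcal P$ by the same argument, with $L_y^*$ in place of $L_y$. Hence $p$ is a smooth function of $(y,z)$. ∎
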